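# A Lottery That Extends Frege's Election System to Proportional Assemblies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gottlob Frege proposed an election law under which each single-member constituency is represented proportionally over time. Harrenstein, Lackner and Lackner proved guarantees of this kind, but advised against the system for assemblies, which it can leave grossly disproportional. We show that a lottery achieves both kinds of proportionality. For $m$ parties, every party's number of wins in every constituency always stays within $O(m+\sqrt{m\log(1/\varepsilon)})$ of its accumulated vote share. If the votes do not react to the lots, but are otherwise arbitrary, then every candidate wins with probability equal to his or her vote share, and each assembly satisfies quota with probability at least $1-\varepsilon$. These bounds depend neither on the number of constituencies nor on the number of elections. The linear dependence on $m$ is optimal, and $\varepsilon$ cannot be zero. Lots are necessary: every deterministic method with a constant bound in the constituencies misallocates a constant fraction of the seats on some sequence of votes.

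## 1 Introduction

Around 1918 Frege drafted an election law for a parliament of single-member constituencies (Frege, 2000). He wanted no vote to be lost. Votes for defeated candidates were therefore to be carried over to later elections, so that every local minority would eventually supply the representative.

Harrenstein, Lackner and Lackner (2019) formalized the proposal and introduced the *modified Frege method*. It adds the current vote shares to the candidates' scores, elects a candidate with the highest score, and charges the winner one unit. They proved that each candidate's number of wins then stays within a bounded distance of his or her accumulated vote share.

### 1.1 The assembly problem

Frege's law was meant to elect a parliament, and here their verdict is negative. The guarantee concerns one constituency over many elections and says nothing about many constituencies in one election. They conclude that the system suits single decisions rather than assemblies, and they leave open how far it prevents gerrymandering.

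We ask whether any method can do both. Can every constituency be proportional over time while every assembly is proportional to the current national vote?

### 1.2 The core idea: passing debts between constituencies

Suppose that two parties tie in a constituency. We may draw lots and let the winner owe the loser the next tie. Across the country, some constituencies will then be repaying old debts while others incur new ones. The repayments are forced, but the new lots can be correlated so as to offset them.

The difficulty is to keep this up forever, whichever constituencies are contested next. We choose the new debts so that their total nearly equals the total repaid, while they are themselves independent fair coins. The correlation involves only debts that have just been cancelled, so it leaves no trace for later elections.

### 1.3 Contributions of this paper

Let there be $K$ constituencies and $m$ parties. Call a method *$D$-proportional* if wins and accumulated vote shares never differ by more than $D$ in any constituency, whatever the outcome of the lots. Statements about probabilities assume that the votes do not depend on the lots.

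- For $D\ge1$, every deterministic $D$-proportional method misses some party's quota by more than $K/(80D^2)$ seats on some sequence of votes (Theorem 1). If all vote shares are bounded away from zero and $K$ is large enough, a deterministic solution does exist (Proposition 1).
- A simple lottery is $(2m-1)$-proportional and misses each party's quota by at most $2m-1$ seats in expectation (Theorem 2).
- Our main result is a lottery that is $O(m+\sqrt{m\log(1/\varepsilon)})$-proportional and under which each assembly satisfies quota with probability at least $1-\varepsilon$ (Theorem 3). Theorem 4 gives corresponding lower bounds.
- A variant always satisfies quota and, over a finite horizon, keeps all constituencies within a bound independent of $K$ with high probability (Theorem 5).

All proofs are in the appendix.

### 1.4 Related work

For $K=1$ our setting is the chairman assignment problem (Tijdeman, 1980). There the modified Frege method has the optimal worst-case deviation $\Theta(\log m)$ among online methods (Coppersmith et al., 2011). Conze, Janson and Öberg (2026) study its dynamics in detail. Balinski (2008) obtains a proportional assembly from single-member constituencies in a single election. Independent lotteries (Amar, 1984) give candidates the right chances, but their errors grow with both $K$ and time.

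The closest model is the online apportionment of Cembrano et al. (2025), which has a single level. They show that $(n-1)/2$ is the optimal deterministic deviation for $n$ parties, and construct unbiased lotteries respecting cumulative quota for $n\le3$. Evren and Khanna (2021) and Gölz, Peters and Procaccia (2022) study lotteries for repeated apportionment with shares known in advance.

Online vector balancing supplies the strongest general tools (Kulkarni, Reis and Rothvoss, 2024; Aden-Ali, 2026; Altschuler and Tikhomirov, 2026; Lei, 2026). Their bounds depend on the total number of rounding decisions, and hence, in our problem, on $K$. Our new ingredient, Lemma 2, removes this dependence.

We borrow three techniques. Digit-by-digit rounding is used as in Ajtai et al. (1998) and Doerr et al. (2006). Lemma C.1 adapts the coupled walks of Aden-Ali and of Altschuler and Tikhomirov. Our lower bounds adapt the quadratic potential of Ajtai et al.

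## 2 Mathematical Formulation of the Assembly Problem

There are constituencies $1,\dots,K$ and parties $1,\dots,m$, with $m\ge2$. In election $t\ge1$, party $j$ receives the share $p^t_{ij}\ge0$ of the votes in constituency $i$, where $\sum_jp^t_{ij}=1$. An *electorate* is any sequence $p^1,p^2,\dots$ of such matrices.

A *method* selects one winner per constituency, using $p^1,\dots,p^t$ and possibly lots. We put $x^t_{ij}=1$ if $j$ wins in $i$, and $x^t_{ij}=0$ otherwise. The *deviation* of $j$ in $i$, the *quota* of $j$ and its number of *seats* are
$$d_{ij}(t)=\sum_{s\le t}(p^s_{ij}-x^s_{ij}),\qquad q^t_j=\sum_ip^t_{ij},\qquad a^t_j=\sum_ix^t_{ij}.$$
If all constituencies cast equally many votes, $q_j^t$ is $K$ times the national vote share of $j$.

**Definition 1.** A method is *$D$-proportional* if $|d_{ij}(t)|\le D$ for all electorates, all $i,j,t$, and all outcomes of the lots. It is *unbiased* if $\Pr(x^t_{ij}=1)=p^t_{ij}$ for all electorates and all $i,j,t$.

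**Definition 2.** The *violation* of assembly $t$ is
$$V^t=\sum_j\operatorname{dist}\bigl(a^t_j,\{\lfloor q^t_j\rfloor,\lceil q^t_j\rceil\}\bigr).$$
The assembly *satisfies quota* if $V^t=0$.

As $V^t$ is an integer, quota fails with probability at most $\mathbb E V^t$. Probabilities always refer to the lots, for a given electorate. The votes may thus change arbitrarily and are unknown to the method in advance, but they do not react to the lots. Being $D$-proportional involves no probability, so it also covers voters who do react.

**Example 1.** Let every constituency vote $51:49$ in every election, and apply the modified Frege method in each. Party 1 takes all seats in the first assembly, and party 2 takes all seats in the second.

## 3 Proportionality Guarantees for Deterministic Methods

One might hope to repair Example 1 by coordinating the constituencies. On unrestricted electorates this is impossible.

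**Theorem 1.** *Let $D\ge1$. For every deterministic $D$-proportional method there are an electorate and a time $t\le41D^3$ with $|a_1^t-q_1^t|>K/(80D^2)$.*

The electorate in the proof has unanimous constituencies. If instead every party has some support everywhere, a natural extension of the modified Frege method works. It first fixes the national seat numbers and then elects an assembly of highest total score with those numbers.

**Proposition 1.** *Let $\gamma>0$ and $K\ge2/\gamma$. There is a deterministic method that, on every electorate with all $p^t_{ij}\ge\gamma$, always satisfies quota and keeps all $|d_{ij}(t)|\le145/\gamma^4$.*

From now on the vote shares are unrestricted.

## 4 The Token Method

### 4.1 Duels and referees

Election $t$ is decided in three steps.

1. Add to $p^t$ an auxiliary row $0$ with entries $\lceil q_j^t\rceil-q_j^t$. All row and column sums are now integers.
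2. Round every entry up or down to a multiple of $2^{-t}$, using fresh lots. Do this so that all row and column sums, and the expectation of every entry, are preserved.
3. For the *levels* $\ell=t,t-1,\dots,1$, pair up in each row, by a fixed rule, the entries that are odd multiples of $2^{-\ell}$. Each pair is a *duel* between two parties. The winner's entry rises by $2^{-\ell}$ and the loser's falls by $2^{-\ell}$.

The result is a $0/1$ matrix, whose rows $1,\dots,K$ name the representatives.

The duels of one level in one election form a *list*. In a list, a party has at most one duel per row. Each level has its own *referee*, a randomized online procedure that decides the lists of that level in all elections. A referee sees only its own lists and has its own independent lots.

The *balance* of party $j$ in row $i$ with a referee is the number of duels it has won there so far, minus the number it has lost. The *surplus* $z_j$ of $j$ in a list is its number of wins minus losses in that list, over all rows. A list is *even* if every party has an even number of duels in it.

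Every referee tosses one fair coin at the outset, and on heads reverses all decisions it ever makes. This does not affect the absolute values of balances and surpluses, so we omit the coin when describing referees.

**Lemma 1.** *For any referees, this procedure is well defined and unbiased, and the lists of each level are independent of the lots of that level's referee. Moreover:*

1. *If up to time $t$ all balances at each level $\ell$ are at most $B_\ell$ in absolute value, then $|d_{ij}(t)|\le1+\sum_\ell2^{-\ell}B_\ell$.*
2. *If $z^{(\ell)}$ is the surplus vector at level $\ell$ of election $t$, then $a_j^t-\sum_\ell2^{-\ell}z^{(\ell)}_j\in\{\lfloor q_j^t\rfloor,\lceil q_j^t\rceil\}$.*
3. *If in some election all surpluses at levels above $\ell$ are zero, then its list at level $\ell$ is even.*

### 4.2 Ledgers

We need referees whose balances are always bounded and whose surpluses are small even in very long lists.

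**Definition 3.** A *ledger of width $w$* is a randomized online procedure that keeps a value in $\{0,\dots,w\}$ for each of finitely many *accounts*. The initial values may be random. Given a *batch*, that is, a nonempty set of accounts, it changes the value of each account in the batch by $+1$ or $-1$. The sum of these changes is the *imbalance* of the batch.

**Lemma 2.** *For every ledger $L$ of width $w$ there is a ledger $L'$ of width $2w$ with the following property. In any fixed sequence of batches, the imbalances $I$ and $I'$ of a batch of even size $n$ under $L$ and $L'$ satisfy*
$$\mathbb E|I'|\le\frac{\mathbb E|I|}{\sqrt n}.$$

In $L'$, each account holds tokens marked $\pm1$, which are the debts of Section 1.2. The old ledger $L$ decides only whether an account receives a token or returns one.

**Example 2.** In a batch of four accounts, let three return a token and one receive a token. We give the new token the majority sign of the returned ones. If these are independent fair signs, the new token is a fair sign too. It offsets their sum exactly unless all three agree.

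Let $L_1$ be the ledger of width one whose initial values are independent fair bits. Its moves are forced and its values remain independent fair bits, so $\mathbb E|I|\le\sqrt n$. Applying Lemma 2 once and twice gives ledgers $L_2$ and $L_4$ of widths $2$ and $4$. For batches of even size $n$,
$$\mathbb E|I|\le1\ \text{ under }L_2,\qquad\mathbb E|I|\le1/\sqrt n\ \text{ under }L_4.\tag{1}$$

In the *token method*, each referee runs $L_2$, with one account for each row and each pair of parties $j<k$. An increase means that $j$ wins. The duels between $j$ and $k$ in a list are submitted as one batch. If their number is odd, one of them is split off as a batch of its own.

**Theorem 2.** *The token method is unbiased and $(2m-1)$-proportional. For every electorate, party $j$ and time $t$, it satisfies $\mathbb E|a_j^t-q_j^t|\le2m-1$.*

## 5 The Modified Token Method

By (1), the expected imbalance under $L_4$ tends to zero as batches grow. Large batches can thus be balanced exactly with high probability. The number of remaining duels is bounded independently of $K$. We arrange them in cycles of parties and decide each cycle as a whole, so that every party on it wins once and loses once. Appendix C gives the details of this *modified token method*.

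**Theorem 3.** *For all $K$, $m$ and $0<\varepsilon\le\frac12$ there is an unbiased $D$-proportional method with*
$$D=4m+O\Bigl(\sqrt{m\log(m/\varepsilon)}\Bigr)$$
*such that $\mathbb EV^t\le\varepsilon$ for every electorate and every $t$. In particular, each assembly satisfies quota with probability at least $1-\varepsilon$. The implied constant is absolute.*

The next theorem limits the possible improvements. It applies to all randomized methods, unbiased or not.

**Theorem 4.** *In each of the following cases there are an electorate and a time $t$ with the stated property.*

1. *If a method is $D$-proportional with $D<(m-1)/4$, then $\mathbb EV^t\ge c_mK$, where $c_m>0$ depends only on $m$.*
2. *If a method is $D$-proportional with $D\ge1$ and $K>4D+1$, then $\Pr(V^t>0)>0$. For $K=\lfloor4D\rfloor+2$ this probability is at least $\exp(-O(D^4))$.*
3. *If a method always keeps all $|d_{ij}(t)|<1$, then $\mathbb E|a_1^t-q_1^t|=\Omega(\sqrt K)$.*

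For fixed $\varepsilon$, the least $D$ that permits $\mathbb EV^t\le\varepsilon$ for all $K$ is therefore $\Theta(m)$. For one constituency in isolation the optimum is $\Theta(\log m)$. Part 2 shows that $D$ must also grow at least like $(\log(1/\varepsilon))^{1/4}$. The hypothesis of part 3 is the conjunction of the variable lower and upper quota axioms of Harrenstein et al. Already with two parties, these axioms force an unbounded error in the assembly.

## 6 The Apportionment Setting

By Theorem 4, one of the two guarantees has to be probabilistic. We are free to choose which.

**Theorem 5.** *For all $K$, $m$, $T$ and $0<\delta\le\frac12$ there is an unbiased method under which every assembly satisfies quota and, for every electorate, with probability at least $1-\delta$,*
$$\max_{i,\,j,\,t\le T}|d_{ij}(t)|=O\Bigl(m+\sqrt{m\log(T/\delta)}\Bigr).$$
*For $m=2$ the bound can be replaced by $O\bigl((\log(T/\delta))^{1/3}\bigr)$.*

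In the model of Cembrano et al. (2025), $n$ parties receive entitlements $v_i^t\in[0,1)$ with an integer sum in each step. Exactly that many parties, all with positive entitlement, must receive a seat. Take $K=n$, $m=2$ and $p^t_{i1}=v^t_i$. For entitlements fixed in advance, Theorem 5 yields an unbiased online method with deviation $O((\log(T/\delta))^{1/3})$ over $T$ steps, with probability $1-\delta$, *for any number of parties*.

The order in $T$ is optimal when $n$ is unrestricted. The case of two entitlements $\frac12$ per step is the carpool problem, for which $\Omega((\log T)^{1/3})$ is necessary (Ajtai et al., 1998; see Lei, 2026). Lei's matching upper bound, which our proof uses, treats one pair per step. Theorem 5 shows that arbitrarily many simultaneous claims cost only a constant factor more.

## 7 Conclusions and Discussion

With lots, Frege's principle is compatible with proportional assemblies. We close with some consequences and limits.

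### Gerrymandering and strategic voting

If constituencies cast equally many votes, the quotas do not depend on the map. Theorem 3 then confines each assembly to the same rounded quotas, with probability $1-\varepsilon$, for every sequence of maps drawn independently of the lots.

Unbiasedness also removes one kind of manipulation. Consider a voter who fixes her ballots in advance and whose utility is a sum over elections of her utility for the local winner. She maximizes her expected utility by always voting for her favourite.

### Voters who react

The national guarantees of Theorems 2 and 3 do not extend to voters who react arbitrarily to past results. The electorate in the proof of Theorem 1 consults only past winners, so it defeats lotteries too if it may react to them. Proposition 1 does cover reacting voters, provided the shares stay bounded below.

### Practical applicability

Our local bounds are large when elections are five years apart. They are more useful for frequent decisions, such as assigning daily duties in many units under organization-wide quotas.

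### Outlook and research directions

The best coefficient of $m$ lies between $\frac14$ and $4$, and the best exponent of $\log(1/\varepsilon)$ between $\frac14$ and $\frac12$. We have not closed these gaps. It would also be useful to weaken the assumption of Proposition 1 so as to admit regional parties.

## References

- I. Aden-Ali (2026). Optimal online discrepancy minimization in linear time. arXiv:2607.04388.
- M. Ajtai, J. Aspnes, M. Naor, Y. Rabani, L. J. Schulman and O. Waarts (1998). Fairness in scheduling. *Journal of Algorithms* 29, 306–357.
- D. J. Altschuler and K. Tikhomirov (2026). Online Beck–Fiala down to logarithmic sparsity. arXiv:2607.14238.
- A. R. Amar (1984). Choosing representatives by lottery voting. *Yale Law Journal* 93.
- M. Balinski (2008). Fair majority voting (or how to eliminate gerrymandering). *American Mathematical Monthly* 115.
- J. Cembrano, J. Correa, S. M. Griesbach and V. Verdugo (2025). Online proportional apportionment. arXiv:2510.14752.
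- J.-P. Conze, S. Janson and A. Öberg (2026). Frege's election method: discrepancy, invariant polygons and Farey geometry. arXiv:2611.13996.
- D. Coppersmith, T. Nowicki, G. Paleologo, C. Tresser and C. W. Wu (2011). The chairman assignment problem revisited. *SIAM Journal on Discrete Mathematics* 25.
- H. Evren and M. Khanna (2021). Affirmative action in two dimensions: a multi-period apportionment problem. Preprint.
- B. Doerr, T. Friedrich, C. Klein and R. Osbild (2006). Unbiased matrix rounding. arXiv:cs/0604068.
- G. Frege (2000). Vorschläge für ein Wahlgesetz. In G. Gabriel and U. Dathe (eds.), *Gottlob Frege: Werk und Wirkung*. Mentis.
- P. Gölz, D. Peters and A. D. Procaccia (2022). In this apportionment lottery, the house always wins. arXiv:2202.11061.
- P. Harrenstein, M.-L. Lackner and M. Lackner (2019). A mathematical analysis of an election system proposed by Gottlob Frege. arXiv:1907.03643.
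- J. Kulkarni, V. Reis and T. Rothvoss (2024). Optimal online discrepancy minimization. *STOC 2024*, 1832–1840.
- Y. Lei (2026). Online carpooling against an oblivious adversary. arXiv:2611.00388.
- R. Tijdeman (1980). The chairman assignment problem. *Discrete Mathematics* 32.

## A Proofs of Section 3

**Proof of Theorem 1.** Only parties 1 and 2 receive votes, and all shares lie in $\{0,\frac12,1\}$. The current deviations $d_i=d_{i1}$ are then multiples of $\frac12$, so they take at most $4D+1\le5D$ values. The potential $\Phi=\sum_id_i^2$ starts at $0$ and never exceeds $KD^2$.

Let $S$ be a nonempty set of constituencies with a common deviation $c$. In the next election, give party 1 the share $\frac12$ in $S$. Outside $S$, give it the share $1$ if $d_i\ge c$ and $0$ otherwise. The changes $\Delta_i=p_{i1}-x_{i1}$ satisfy $(d_i-c)\Delta_i\ge0$ for all $i$, and $\Delta_i^2=\frac14$ on $S$. Hence $\Phi$ increases by
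$$\sum_i\Delta_i^2+2\sum_i(d_i-c)\Delta_i+2c(q_1-a_1)\ \ge\ \frac{|S|}4-2D|q_1-a_1|.\tag{2}$$

We can always choose $|S|\ge K/(5D)$. As long as $|q_1-a_1|\le K/(80D^2)$, the increase is then at least $K/(40D)$. This can continue for at most $40D^3$ elections. Since the method is deterministic, the votes constructed in this way form an electorate that can be fixed in advance. ∎

**Proof of Proposition 1.** By Theorem 1 of Cembrano et al. (2025), one can choose seat numbers $a_j^t\in\{\lfloor q_j^t\rfloor,\lceil q_j^t\rceil\}$ with sum $K$, online and deterministically, such that always $|\sum_{s\le t}(a_j^s-q_j^s)|\le(m-1)/2$.

Put $\beta=\gamma/2$ and $\hat p^t_{ij}=p^t_{ij}+(a^t_j-q^t_j)/K\ge\beta$. This matrix has row sums $1$ and column sums $a^t_j$. Let the score vector $s_i\in\mathbb R^m$ be the sum of $\hat p_i-x_i$ over past elections. Its entries differ from the deviations by at most $(m-1)/(2K)\le1$, because $m\le1/\gamma$. Each $s_i$ has coordinate sum zero, and $\sum_is_i=0$.

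Elect an assembly maximizing $\sum_i\langle s_i,x_i\rangle$ among those with the chosen seat numbers. By duality for the transportation problem, there is $u\in\mathbb R^m$ such that the winner in each $i$ maximizes $s_{ij}-u_j$. We may assume $\sum_ju_j=0$. In the Euclidean norm, every $y$ with coordinate sum zero satisfies
$$\max_ky_k-\langle y,\hat p_i\rangle\ \ge\ \beta\sum_j(\max_ky_k-y_j)\ \ge\ \beta\|y\|.\tag{3}$$

Let $R=9\beta^{-4}$. We show by induction on time that all $\|s_i\|\le R$ and that $\Psi=\sum_i\|s_i\|^2\le2KR/\beta$. Primes denote values after the election.

Since $\sum_is_i=0$, we have $K\|u\|\le\sum_i\|s_i-u\|$ and hence $\sum_i\|s_i\|\le2\sum_i\|s_i-u\|$. Using $\|\hat p_i-x_i\|^2\le2$, $\sum_i(\hat p_i-x_i)=0$ and (3),
$$\Psi'\le\Psi+2K+2\sum_i\langle s_i-u,\hat p_i-x_i\rangle\le\Psi+2K-\beta\sum_i\|s_i\|\le\Bigl(1-\frac\beta R\Bigr)\Psi+2K\le\frac{2KR}\beta.$$

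Next let $\omega=\max_ju_j-\min_ju_j$. A party with the largest $u_j$ wins at least $\beta K$ constituencies. In each of them two scores differ by at least $\omega$, so $\|s_i\|^2\ge\omega^2/2$. The bound on $\Psi$ gives $\omega\le2\sqrt R/\beta=6\beta^{-3}$.

In every constituency, the winner's score is within $\omega$ of the highest score. So (3) yields
$$\|s_i'\|^2\le\|s_i\|^2+2+2\omega-2\beta\|s_i\|.$$
If $\|s_i\|\ge(1+\omega)/\beta$, the norm does not grow. Otherwise $\|s_i'\|\le(1+\omega)/\beta+\sqrt2\le R$. This completes the induction, and $|d_{ij}(t)|\le R+1\le145/\gamma^4$. ∎

## B Proofs of Section 4

**Proof of Lemma 1.** Multiply the matrix of step 1 by $2^t$. The real matrices with the same row and column sums, and with entries between the corresponding floors and ceilings, form a flow polytope with integer vertices. Writing our matrix as a convex combination of these vertices provides step 2.

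At level $\ell\ge1$, all entries are multiples of $2^{-\ell}$. A row or column with integer sum therefore contains an even number of odd multiples. Duels preserve row sums, so the pairing exists. After the duels all entries are multiples of $2^{-\ell+1}$ in $[0,1]$. The same observation for columns proves part 3.

The lists of level $\ell$ are determined by the electorate, the lots of step 2, and the referees of higher levels. None of these depends on referee $\ell$. Given the lists, the referee's initial coin makes each of its decisions fair. Every step thus preserves the expectation of every entry, and the method is unbiased.

Step 2 changes an entry by at most $2^{-t}$ in election $t$, and hence by at most $1$ in total. Level $\ell$ changes it in total by $2^{-\ell}$ times the balance. This proves part 1.

Finally, the column sums give $a_j^t+x^t_{0j}=\lceil q_j^t\rceil+\sum_\ell2^{-\ell}z_j^{(\ell)}$, where $x^t_{0j}\in\{0,1\}$ is the final auxiliary entry. Zero entries never change, so $x^t_{0j}=0$ if $q_j^t$ is an integer. This proves part 2. ∎

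Lemma 2 rests on the following estimate. Let $S_a$ denote a sum of $a\ge0$ independent fair signs.

**Lemma B.1.** *If $a+b$ is positive and even, $S_a$ and $S_b$ can be coupled so that $\mathbb E|S_a-S_b|\le|a-b|/\sqrt{a+b}$.*

*Proof.* Let $F_a$ be the distribution function of $S_a$ and $f_a(x)=\Pr(S_a=x)$. Applying both quantile functions to one uniform random variable gives a coupling with $\mathbb E|S_a-S_b|=\int|F_a-F_b|$.

For integers $x\equiv a\pmod2$, the difference $F_{a+2}-F_a$ equals $\frac14(f_a(x+2)-f_a(x))$ on $[x,x+2)$. As $f_a$ is unimodal on these integers,
$$\int|F_{a+2}-F_a|=\max_xf_a(x)\le\frac1{\sqrt{a+1}}\le\sqrt{a+2}-\sqrt a.$$
For the first inequality, let $k=\lceil a/2\rceil$. The maximum is $\prod_{r=1}^k\frac{2r-1}{2r}$, and its square is at most $\prod_{r=1}^k\frac{2r-1}{2r+1}=\frac1{2k+1}$. The second inequality follows from $\sqrt a+\sqrt{a+2}\le2\sqrt{a+1}$.

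Summing in steps of two gives $\int|F_a-F_b|\le|\sqrt a-\sqrt b|\le|a-b|/\sqrt{a+b}$. ∎

**Proof of Lemma 2.** The ledger $L'$ runs $L$ on the same batches. An account with value $b$ under $L$ holds $b$ tokens, each marked $\pm1$. Its value under $L'$ is $w$ plus the sum of its tokens, which lies in $\{0,\dots,2w\}$. The initial tokens are independent fair signs.

Suppose that in a batch $L$ raises $n_+$ accounts and lowers $n_-$. Each lowered account returns its oldest token, and each raised account receives a new one. Every value in the batch therefore changes by $\pm1$ under $L'$.

If $n=n_++n_-$ is odd, the new tokens are fresh fair signs. If $n$ is even, let $S$ be the sum of the returned tokens. Take the coupling of $S_{n_-}$ and $S_{n_+}$ from Lemma B.1, and draw $S'$ from the conditional distribution of $S_{n_+}$ given $S_{n_-}=S$. Choose the new tokens uniformly among the sign vectors with sum $S'$. Then $I'=S'-S$.

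Fix the sequence of batches and condition on the entire run of $L$, which does not depend on the tokens. We claim that, at all times, the tokens currently held are independent fair signs.

Suppose this holds before a batch. The claim is clearly preserved if $n$ is odd, so let $n$ be even. The conditioning determines which tokens are returned. Hence $S$ is distributed as $S_{n_-}$ and is independent of the retained tokens. It follows that $S'$ is distributed as $S_{n_+}$, so the new tokens are independent fair signs. They depend only on $S$ and on fresh lots, so they are also independent of the retained tokens. This proves the claim.

Given the run of $L$, the pair $(S,S')$ therefore has the joint distribution of Lemma B.1. The conditional expectation of $|I'|$ is at most $|n_+-n_-|/\sqrt n=|I|/\sqrt n$. Taking expectations finishes the proof. ∎

**Proof of Theorem 2.** In each row a party is involved in $m-1$ accounts of width two. Its balance is thus at most $2(m-1)$ in absolute value, and Lemma 1 gives $|d_{ij}(t)|\le2m-1$.

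By the independence in Lemma 1, we may treat the lists of a level as fixed. Each opponent of $j$ contributes at most one even batch and one single duel to $z_j$. By (1), $\mathbb E|z_j|\le2(m-1)$. Part 2 of Lemma 1 now gives $\mathbb E|a_j^t-q_j^t|\le1+2(m-1)$. ∎

## C Proofs of Section 5

We use the following result of Aden-Ali (2026, Lemma 6).

> *Let $\alpha_c^+,\alpha_c^-\in[0,\frac13]$ satisfy $\alpha_c^++\alpha_c^-\ge\frac13$ for $c=1,2,3$. Then there are jointly distributed $\xi_1,\xi_2,\xi_3\in\{-1,0,1\}$ with $\Pr(\xi_c=\pm1)=\alpha_c^\pm$ whose sum is always $1$ or $-1$.*

The next lemma is a variant of Proposition 2.7 of Altschuler and Tikhomirov (2026).

**Lemma C.1.** *Let $s\ge1$, $0<\eta<1$ and $R=\lceil\sqrt{2s\ln(6s/\eta)}\rceil$. Vectors $v_1,v_2,\dots\in\{-1,0,1\}^N$, each with between $1$ and $s$ nonzero entries, can be assigned coefficients $\sigma_r\in\{-1,0,1\}$ by a randomized online procedure such that always $\|\sum_{r\le k}\sigma_rv_r\|_\infty\le6R$ for all $k$. For every fixed sequence of vectors, $\Pr(\sigma_r=0)\le\eta$ for all $r$.*

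*Proof.* Let $\mu$ be the distribution on the box $\{-R,\dots,R\}^N$ proportional to $\exp(-\|y\|_2^2/(2s))$, extended by zero outside the box. Given $v$, let a point $y$ move to $y\pm v$ with probability
$$\alpha^\pm(y)=\tfrac13\min\{1,\mu(y\pm v)/\mu(y)\},$$
and stay otherwise. This Metropolis step is reversible with respect to $\mu$ and so preserves it.

Suppose that both $y+v$ and $y-v$ lie in the box. The two ratios $\mu(y\pm v)/\mu(y)$ then have product $\exp(-\|v\|_2^2/s)\ge1/e$. Their sum is at least $2/\sqrt e>1$, and so $\alpha^+(y)+\alpha^-(y)\ge\frac13$.

Keep three points $Y_1,Y_2,Y_3$, initially drawn from $\mu$. When $v$ arrives, each takes the above step $Y_c\mapsto Y_c+\xi_cv$, and we output $\sigma=\xi_1+\xi_2+\xi_3$. The steps are coupled as follows.

- If all six points $Y_c\pm v$ lie in the box, use Aden-Ali's coupling. Then $\sigma=\pm1$.
- Otherwise choose $c$ uniformly modulo 3. Let $Y_c$ move by $+v$ with probability $3\alpha^+(Y_c)$, let $Y_{c+1}$ move by $-v$ with probability $3\alpha^-(Y_{c+1})$, and make no other move. Each point has the correct transition probabilities, and $\sigma\in\{-1,0,1\}$.

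The sum $\sum_r\sigma_rv_r$ is the total displacement of the three points, which gives the bound $6R$. For a fixed sequence of vectors, each point has distribution $\mu$ at all times. A given coordinate of it equals $\pm R$ with probability at most $2e^{-R^2/(2s)}$. The second case therefore has probability at most $6se^{-R^2/(2s)}\le\eta$. ∎

**Lemma C.2.** *For $0<\theta\le\frac12$ there is a referee whose balances never exceed $4(m-1)+O(\sqrt{m\log(m/\theta)})$ in absolute value. In any fixed sequence of lists, it achieves $\mathbb E\|z\|_1\le\theta$ for every even list, and $\mathbb E\|z\|_1\le\theta+2(m-1)$ for every list.*

*Proof.* Put $n_0=\lceil(2m^2/\theta)^2\rceil$ and $\eta=\theta/(2n_0m^2)$. The referee runs two procedures with independent lots. One is the ledger $L_4$, on the same accounts as in the token method. The other is the procedure of Lemma C.1, with $s=2m$ and one coordinate for each pair of a row and a party. It splits each list into three parts by a fixed rule.

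*Large batches.* For each pair of parties with more than $n_0$ duels, all but at most one of these duels go to the ledger as a batch of even size, which is at least $n_0$.

*Cycles.* At most $n_0m^2/2$ duels remain. View them as the edges of a multigraph on the parties. Remove simple cycles, including those of length two, until a forest is left. Orient each cycle, and let $v$ be the change in balances if every duel on it is won by its head. A party has at most one duel per row, so $v$ has entries in $\{-1,0,1\}$, at most $2m$ of them nonzero. Submit $v$ to the procedure of Lemma C.1. If the answer is $\pm1$, decide the duels according to $\pm v$, which contributes no surplus. If the answer is $0$, send the duels to the ledger one at a time.

*The forest.* Its duels also go to the ledger one at a time. There are at most $m-1$ of them. If the list is even, all degrees in the forest are even, so it has no edges.

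The ledger contributes at most $4(m-1)$ to any balance in absolute value. The decided cycles contribute at most $6R=O(\sqrt{m\log(m/\theta)})$.

Now fix the lists, and with them the cycle vectors. The batches sent to the ledger depend on the lots of Lemma C.1, but not on the ledger's own lots, so (1) applies. There are at most $m^2/2$ large batches in a list, and each affects two parties. They contribute at most $m^2/\sqrt{n_0}\le\theta/2$ to $\mathbb E\|z\|_1$. Each single duel contributes at most $2$. Cycles answered by $0$ thus contribute at most $\eta n_0m^2=\theta/2$ in expectation, and the forest at most $2(m-1)$. ∎

**Proof of Theorem 3.** At level $\ell$, use the referee of Lemma C.2 with $\theta_\ell=2^{-\ell}\varepsilon/(2m)$. By Lemma 1 the method is unbiased, and
$$|d_{ij}(t)|\le1+\sum_{\ell\ge1}2^{-\ell}\Bigl(4(m-1)+O\bigl(\sqrt{m(\ell+\log(m/\varepsilon))}\bigr)\Bigr)\le4m+O\bigl(\sqrt{m\log(m/\varepsilon)}\bigr).$$

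Fix an election $t$. By the independence in Lemma 1, we may apply Lemma C.2 at each level conditionally on the lists of that level. Let $E$ be the event that, in election $t$, some level has an even list and a nonzero surplus. Surpluses are integers, so
$$\Pr(E)\le\sum_\ell\theta_\ell\le\frac\varepsilon{2m}.$$
Outside $E$, all lists of this election are even, by part 3 of Lemma 1 and downward induction on $\ell$. Consequently
$$\mathbb E\|z^{(\ell)}\|_1\le\theta_\ell+2(m-1)\Pr(E)\le\varepsilon.$$
Part 2 of Lemma 1 gives $V^t\le\sum_\ell2^{-\ell}\|z^{(\ell)}\|_1$, and hence $\mathbb EV^t\le\varepsilon$. ∎

**Proof of Theorem 4.** *Part 1.* Let $T=m^3$. Consider the vote sequences of length $T$ in which, at each election, all constituencies split evenly between the same two parties. There are at most $m^{2T}$ of them.

Fix the lots and a constituency $i$. Its $m>4D+1$ deviations are multiples of $\frac12$ in $[-D,D]$, so two of them coincide. Let those two parties share the votes in the next election. If $i$ elects one of them, $\sum_jd_{ij}^2$ grows by $\frac12$. This sum never exceeds $mD^2<T/2$. Along one of our sequences, $i$ must therefore at some time elect a party with quota zero.

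Every such seat adds one to the violation. For every outcome of the lots, the sum of $V^t$ over all our sequences and all $t\le T$ is thus at least $K$. Some sequence and time then have $\mathbb EV^t\ge K/(Tm^{2T})$.

*Part 2.* Fix the lots and use the construction from the proof of Theorem 1 with $|S|=2$. This is possible because $K>4D+1$. Now $q_1$ is an integer, so by (2) every election satisfying quota increases $\Phi$ by at least $\frac12$. Quota must therefore fail within $T=\lfloor2KD^2\rfloor+1$ elections.

At most $3^{KT}$ vote sequences can arise in this way. For one of them and some $t\le T$, quota fails with probability at least $3^{-KT}/T$. If $K=\lfloor4D\rfloor+2$, then $KT=O(D^4)$.

*Part 3.* In the first election, let all constituencies split evenly between parties 1 and 2. Put $\sigma_i=1$ if party 1 wins in $i$, and $\sigma_i=-1$ otherwise. Then $a_1^1-q_1^1=\frac12\sum_i\sigma_i$.

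Let $\tau_1,\dots,\tau_K$ be fair signs, independent of each other and of the lots. In the second election, $i$ splits evenly again if $\tau_i=1$, and votes unanimously for party 1 otherwise. In the first case, party 1 must have exactly one win in $i$ after two elections, so $p^2_{i1}-x^2_{i1}=\sigma_i/2$. In the second case, $p^2_{i1}-x^2_{i1}\ge0$. Thus $q_1^2-a_1^2\ge\frac14\sum_i(1+\tau_i)\sigma_i$, and
$$|q_1^2-a_1^2|+\tfrac12|q_1^1-a_1^1|\ \ge\ \tfrac14\max\Bigl\{0,\sum_i\tau_i\sigma_i\Bigr\}.$$
The last sum is distributed as $S_K$, so the right side has expectation $\Omega(\sqrt K)$. Some fixed choice of $\tau$ and some $t\in\{1,2\}$ give the claim. ∎

## D Proofs of Section 6

**Proof of Theorem 5.** Take the referees from the proof of Theorem 3 with $\varepsilon=\delta/T$, and treat their decisions as proposals. If a proposal for an even list has nonzero surplus, overrule it. To do so, decompose the list into cycles and decide each cycle along one orientation. The proposing referee continues as if it had been followed.

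The resulting procedures are again referees, so Lemma 1 applies. By its part 3, all lists are even and all surpluses are zero. The method is therefore unbiased and always satisfies quota.

By Lemma C.2, the probability that any proposal is overruled in the first $T$ elections is at most $T\sum_\ell\theta_\ell\le\delta/4$. If none is overruled, the deviations obey the bound of Theorem 3. This bound is $O(m+\sqrt{m\log(T/\delta)})$.

For $m=2$ we use Theorem 1.2 of Lei (2026).

> *There is a randomized online algorithm for orienting edges on a finite vertex set with the following property. For every fixed sequence of $N$ edges and every integer $B\ge300$, the probability that the indegree and outdegree of some vertex ever differ by at least $B$ is at most $12N\exp(-(B/40)^3)$.*

With two parties, a cycle in Lemma C.2 consists of duels in two different rows. Deciding it means choosing the row in which party 1 wins, that is, orienting an edge between the two rows. We use Lei's algorithm for this in place of Lemma C.1. The bound on the probability of overruling still holds.

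In the first $T$ elections, level $\ell$ receives at most $T\lceil(8/\theta_\ell)^2\rceil$ edges, and these are independent of its lots. With probability at least $1-2^{-\ell}\delta/2$, their contribution to every balance stays $O((\ell+\log(T/\delta))^{1/3})$ in absolute value. The ledger contributes at most $4$. A union bound over the levels and part 1 of Lemma 1 show that, with probability at least $1-\delta$, all deviations up to time $T$ are $O((\log(T/\delta))^{1/3})$. ∎
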